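\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{as}{Assumption}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof and a correction of the equivalence theorem for reach-avoid semi-Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We revisit the theorem of Li and Guo that reduces a finite horizon reach-avoid problem for semi-Markov decision processes with time-varying obstacles to a homogeneous two-dimensional model. The state space is Borel, the action sets are finite, sojourn times are positive, and the same deadline convention is used in both models. We prove that corresponding policies have equal reach-avoid probabilities by observing that both probabilities are given by one series of integrals. The proof needs no induction and covers history-dependent policies. The last assertion of the theorem, that stationary policies of the two-dimensional model give the maximal probability over all policies, is false as printed: a four-state example shows that the ratio of the two values can be arbitrarily large. We prove the assertion when the two policy classes correspond. For non-explosive processes, we also prove it for deterministic stationary rules that observe the remaining time.

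\medskip
\noindent{\bf Key Words:} Semi-Markov decision processes; reach-avoid probability; time-varying obstacles; equivalent model; remaining time.

\section{Introduction}

A reach-avoid problem asks a controller to bring a system into a target set before a deadline without meeting an obstacle on the way. For discrete-time Markov decision processes (MDPs), it is solved by dynamic programming in \cite{SL10}, and moving obstacles are treated in \cite{SKLT11,LLWY21}. In a semi-MDP the times between decisions are random, so the number of decisions taken no longer determines how much time is left.

Li and Guo \cite{LG25} studied semi-MDPs in which the obstacle at the $n$th decision epoch is a set $B_n$. They add the number of jumps to the state and stop the process on the obstacles, which gives a homogeneous two-dimensional model. Their main result \cite[Theorem 3.1]{LG25} makes three assertions:
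\begin{itemize}
\item[(a)] each randomized Markov policy of the original model gives a stationary policy of the new model with the same reach-avoid probability;
\item[(b)] conversely, each stationary policy of the new model gives such a Markov policy;
\item[(c)] the supremum over all policies of the original model equals the supremum over the stationary policies of the new one.
\end{itemize}
Their proof, the only one we know, introduces two sequences of auxiliary measures, identifies them by induction using the Markov property, and then integrates over a final jump. Assertion (c) also relies on a reduction to Markov policies \cite[Proposition 2.2]{LG25}.

The tools used below are classical. Adding the stage to the state is a standard device \cite{H70}. Optimal policies of finite horizon semi-MDPs are known to depend on time as well as on the state \cite{M86,HG11,HGL13}. For time-bounded reachability in continuous-time MDPs, the advantage of observing the clock is discussed in \cite{BHKH05,NSK09}, and optimal policies depending on the state and the time are constructed in \cite{RS10}. For a related risk probability criterion, uniqueness in the optimality equation under non-explosion alone is proved in \cite{WCH25}.

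In the setting of Section \ref{sec2}, where two conventions of \cite{LG25} are clarified, this note does the following.
\begin{enumerate}
\item It proves (a) and (b) together, for arbitrary history-dependent policies, directly from the product formula that defines the path measures (Theorem \ref{equiv}). Equality of the values follows when Markov policies are compared with stationary ones, or all policies with all policies.
\item It shows that (c) cannot be proved as printed, because it is false (Example \ref{counter}). The example has a fixed obstacle and satisfies the standing assumptions of \cite{LG25}.
\item Under non-explosion, it proves that (c) becomes true, with a deterministic optimal rule, once the remaining time is observed (Theorem \ref{opt}). The same argument gives the optimality equation and the convergence of value iteration. A uniform condition on the sojourn times gives an error bound (Proposition \ref{rate}).
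\end{enumerate}
No result of \cite{LG25} is used in the proofs.

Section \ref{sec2} describes the problem, and Section \ref{sec3} proves the equivalence. Section \ref{sec4} treats optimal policies and value iteration. Section \ref{sec5} contains the counterexample.

\section{Description of the reach-avoid problem}\label{sec2}

Fix $T<\infty$ and put $\mathbb{R}_T:=[0,T]$. The model is
\begin{equation}\label{model}
\{E,\ (B_n:n\ge0),\ C,\ (A(x)\subset A:x\in E),\ Q\},
\end{equation}
with the following elements.

(1) The state space $E$ is a Borel space.

(2) The obstacles $B_n$ and the target $C$ are Borel subsets of $E$ with $B_n\cap C=\emptyset$.

(3) Each $A(x)$ is a nonempty finite subset of a Borel space $A$, and $K:=\{(x,a):a\in A(x)\}$ is Borel. By the Lusin--Novikov theorem \cite[Theorem 18.10]{K95}, a Borel set with nonempty countable sections is the union of the graphs of countably many Borel maps. We therefore fix Borel maps $e_i:E\to A$ with $A(x)=\{e_i(x):i\ge1\}$. They serve only to make measurable choices.

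(4) $Q(dy,du|x,a)$ is a stochastic kernel on $E\times(0,\infty)$ given $K$, the joint law of the next state and the sojourn time. We write $Q(F,t|x,a)$ for the mass of $F\times(0,t]$.

A history $h_n=(x_0,a_0,s_0,\ldots,x_{n-1},a_{n-1},s_{n-1},x_n)$ records the states, actions and sojourn times.

\begin{defn}
A policy is a sequence $\pi=\{\pi_n\}$ of stochastic kernels with $\pi_n(A(x_n)|h_n)=1$. It is randomized Markov if $\pi_n(\cdot|h_n)=\psi_n(\cdot|x_n)$ for all $n$, and stationary if in addition $\psi_n$ does not depend on $n$. The sets of all policies and of all randomized Markov policies are $\Pi$ and $\Pi_{rm}$.
\end{defn}

Let $Z_n$, $A_n$ and $\sigma_n=s_0+\cdots+s_{n-1}$ be the $n$th state, action and decision epoch, with $\sigma_0=0$. The law $P_x^\pi$ of the process is defined, through the Ionescu Tulcea theorem \cite[Appendix C]{HL96}, by the product formula
\begin{equation}\label{product}
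P_x^\pi(h_n\in\Gamma)=\int_\Gamma\delta_x(dx_0)\prod_{j=0}^{n-1}\pi_j(da_j|h_j)\,Q(dx_{j+1},ds_j|x_j,a_j)
\end{equation}
for Borel sets $\Gamma$ of histories, the kernels being composed in chronological order. Its expectation is $E_x^\pi$. The following standing assumption of \cite{LG25} is needed here only in Section \ref{sec4}.

\begin{as}\label{nonexp}
The process is non-explosive: $P_x^\pi(\sigma_n\to\infty)=1$ for every $x\in E$ and $\pi\in\Pi$.
\end{as}

Let $\tau_C:=\inf\{\sigma_n:Z_n\in C\}$ and $\bar\tau:=\inf\{\sigma_n:Z_n\in B_n\}$, where $\inf\emptyset=\infty$. For $x\in E\setminus C$ and $t\in\mathbb{R}_T$, the reach-avoid probability and its maximal value are
\begin{equation}\label{G}
G(x,t,\pi):=P_x^\pi(\tau_C<\bar\tau,\ \tau_C\le t),\qquad G^*(x,t):=\sup_{\pi\in\Pi}G(x,t,\pi).
\end{equation}

\begin{rem}
Two points of \cite{LG25} require interpretation. First, the condition $Q(F,0|x,a)=\delta_F(x)$ printed there would make every sojourn time zero, contradicting Assumption \ref{nonexp}. We take sojourn times to be positive, as in the numerical example of that paper. Second, its definition of $G$ has $\tau_C<t$, while its proof and its two-dimensional criterion have $\tau_C\le t$. We follow the proof. The two conventions cannot be mixed, as a single jump into $C$ at exactly time $t$ shows. See Remark \ref{compare} for the strict deadline.
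\end{rem}

\section{The equivalent two-dimensional model}\label{sec3}

Following \cite{LG25}, put $S:=E\times\mathbb{Z}_+$, $\tilde B:=\bigcup_{n\ge0}B_n\times\{n\}$ and $\tilde C:=C\times\mathbb{Z}_+$, and consider
\begin{equation}\label{newmodel}
\{S,\ \tilde B,\ \tilde C,\ (A(x,k):(x,k)\in S),\ \tilde Q\}.
\end{equation}
For $(x,k)\notin\tilde B$ we set $A(x,k):=A(x)$ and
\begin{equation}\label{Qtilde}
\tilde Q(dy\times\{l\},du|(x,k),a):=\delta_{k+1,l}\,Q(dy,du|x,a).
\end{equation}
On $\tilde B$ there is a single action $\Delta^*$, and $\tilde Q=0$: the process never jumps again. Formula \eqref{product} holds for this model with $\tilde Q$ in place of $Q$. Its left side is then the probability that at least $n$ jumps occur and the $n$th history lies in $\Gamma$.

Let $\tilde\Pi$ and $\tilde\Pi_s$ be the sets of all policies and of all randomized stationary policies of \eqref{newmodel}. Let $\tau_{\tilde C}$ be the first decision epoch at which the state is in $\tilde C$. For $x\notin C$ define $\tilde G(x,k,t,\tilde\pi):=P^{\tilde\pi}_{(x,k)}(\tau_{\tilde C}\le t)$ and
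\[
\tilde G^*(x,k,t):=\sup_{\tilde\psi\in\tilde\Pi_s}\tilde G(x,k,t,\tilde\psi),\qquad
V(x,k,t):=\sup_{\tilde\pi\in\tilde\Pi}\tilde G(x,k,t,\tilde\pi).
\]
In this notation, assertion (c) reads $G^*(x,t)=\tilde G^*(x,0,t)$.

From the initial state $(x,0)$, the counter equals $j$ after $j$ jumps. So the histories of \eqref{newmodel} have the form $\tilde h_n$, obtained from a history $h_n$ by replacing each $x_j$ with $(x_j,j)$.

\begin{defn}
A history $h_n$ is \emph{alive} if $x_j\notin B_j\cup C$ for all $j\le n$. Policies $\pi\in\Pi$ and $\tilde\pi\in\tilde\Pi$ \emph{match} if $\pi_n(\cdot|h_n)=\tilde\pi_n(\cdot|\tilde h_n)$ for every $n$ and every alive $h_n$.
\end{defn}

\begin{lem}\label{match}
Every policy of either model matches a policy of the other. Every policy in $\Pi_{rm}$ matches one in $\tilde\Pi_s$, and conversely.
\end{lem}

\begin{proof}
Copy the given policy on the Borel set of alive histories. Elsewhere use the action given by $e_1$, or $\Delta^*$ on $\tilde B$. For the second statement, pair $\{\psi_n\}$ with $\tilde\psi$ by
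\begin{equation}\label{pair}
\tilde\psi(\cdot|x,n)=\psi_n(\cdot|x)\qquad\text{for }x\notin B_n,
\end{equation}
and use any admissible kernel when $x\in B_n$.
\end{proof}

The policy pairs of assertions (a) and (b), namely those of \cite[(3.6), (3.7)]{LG25}, are exactly the pairs satisfying \eqref{pair}.

\begin{thm}\label{equiv}
Let $x\in E\setminus C$ and $t\in\mathbb{R}_T$.
\begin{description}
\item[(i)] If $\pi\in\Pi$ and $\tilde\pi\in\tilde\Pi$ match, then $G(x,t,\pi)=\tilde G(x,0,t,\tilde\pi)$. In particular, assertions {\rm(a)} and {\rm(b)} hold.
\item[(ii)] $\displaystyle\sup_{\pi\in\Pi_{rm}}G(x,t,\pi)=\tilde G^*(x,0,t)$ \ and \ $G^*(x,t)=V(x,0,t)$.
\end{description}
\end{thm}

\begin{proof}
For $n\ge1$ let
\[
\Gamma_n:=\{h_n:\ h_{n-1}\text{ is alive},\ x_n\in C,\ s_0+\cdots+s_{n-1}\le t\}.
\]
The epochs increase strictly and $B_n\cap C=\emptyset$, so $\{\tau_C<\bar\tau,\ \tau_C\le t\}$ is the disjoint union of the events $\{h_n\in\Gamma_n\}$. No jump leaves $\tilde B$, so $\{\tau_{\tilde C}\le t\}$ is the disjoint union of the events that at least $n$ jumps occur and the history is $\tilde h_n$ with $h_n\in\Gamma_n$.

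On $\Gamma_n$, all of $h_0,\ldots,h_{n-1}$ are alive. At these histories the two policies agree, and so do the two transition kernels, by \eqref{Qtilde}. Hence the product formula gives the same series
\[
\sum_{n\ge1}\int_{\Gamma_n}\delta_x(dx_0)\prod_{j=0}^{n-1}\pi_j(da_j|h_j)\,Q(dx_{j+1},ds_j|x_j,a_j)
\]
for $G(x,t,\pi)$ and for $\tilde G(x,0,t,\tilde\pi)$. This proves (i). Taking suprema and using Lemma \ref{match} gives (ii).
\end{proof}

\begin{rem}\label{compare}
The proof uses no auxiliary measures, no induction and no Markov property. It also needs neither Assumption \ref{nonexp} nor the assumption of \cite{LG25} that $C$ is absorbing. Replacing $\le t$ by $<t$ throughout proves the theorem with a strict deadline in both models.
\end{rem}

\section{Analysis of the model (\ref{newmodel})}\label{sec4}

The two identities in Theorem \ref{equiv}(ii) concern different values in general. We now show that stationary rules do attain $G^*$ if they observe the remaining time $r$.

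\subsection{Optimality equation and an optimal policy}

On $S\times(-\infty,T]$, define
\[
D:=\{(x,k,r):x\notin B_k\cup C,\ r\ge0\},\qquad W_0(x,k,r):=\mathbf 1_{\{x\in C,\ r\ge0\}}.
\]
Thus $D$ is the set where the outcome is undecided, and $W_0$ is the payoff outside $D$. Let $\mathcal M$ consist of the Borel functions $W:S\times(-\infty,T]\to[0,1]$ that equal $W_0$ outside $D$. For $W\in\mathcal M$ and $a\in A(x)$ put
\[
\mathcal L^aW(x,k,r):=\int W(y,k+1,r-u)\,Q(dy,du|x,a).
\]
On $D$ this is the operator of \cite{LG25}. Let $\mathcal LW:=\max_{a\in A(x)}\mathcal L^aW$ on $D$ and $\mathcal LW:=W_0$ outside $D$. The maximum is a supremum over the maps $e_i$, so $\mathcal LW\in\mathcal M$.

The \emph{greedy rule} $f_W(x,k,r)$ is the first maximizer in the list $e_1(x),e_2(x),\ldots$ on $D$, and is $e_1(x)$ outside $D$. It is Borel. Finally, set $W_{n+1}:=\mathcal LW_n$.

The proof below is the classical supermartingale verification argument, which goes back to gambling theory \cite{DS65}.

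\begin{thm}\label{opt}
Let Assumption \ref{nonexp} hold, and let $x\in E\setminus C$, $k\ge0$ and $t\in\mathbb{R}_T$.
\begin{description}
\item[(i)] $W_n$ increases to a function $W^*$, the unique solution in $\mathcal M$ of $W=\mathcal LW$.
\item[(ii)] $W^*(x,k,t)=V(x,k,t)$ and $W^*(x,0,t)=G^*(x,t)$.
\item[(iii)] With $f^*:=f_{W^*}$, the deterministic policy $A_n=f^*(Z_n,n,t-\sigma_n)$ attains $G^*(x,t)$. Any matching policy of \eqref{newmodel} attains $V(x,0,t)$.
\end{description}
\end{thm}

\begin{proof}
Since $W_0=0$ on $D$ and $\mathcal L$ is monotone, $W_n$ increases to some $W^*\in\mathcal M$. Monotone convergence and the interchange of $\sup_n$ with $\max_a$ give $W^*=\mathcal LW^*$.

Let $W\in\mathcal M$ be any solution, and let $\pi\in\Pi$. Put $\xi_n:=(Z_n,n,t-\sigma_n)$ and $N:=\inf\{n:\xi_n\notin D\}$. By Assumption \ref{nonexp}, $N<\infty$ almost surely. Moreover, $W(\xi_N)=W_0(\xi_N)$ is the indicator of the event in \eqref{G}. On $\{n<N\}$,
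\begin{equation}\label{step}
E_x^\pi[W(\xi_{n+1})\,|\,h_n,A_n]=\mathcal L^{A_n}W(\xi_n)\le W(\xi_n),
\end{equation}
with equality if $A_n=f_W(\xi_n)$. So $W(\xi_{n\wedge N})$ is a bounded supermartingale under every policy, and a martingale under the greedy one. Bounded convergence gives
\[
G(x,t,\pi)=\lim_{n\to\infty}E_x^\pi W(\xi_{n\wedge N})\le W(x,0,t),
\]
with equality for the greedy policy. With Theorem \ref{equiv}, this proves (iii) and shows that $W(x,0,t)=G^*(x,t)=V(x,0,t)$.

Now apply this conclusion to the obstacles $(B_{k+n}:n\ge0)$ and the solution $W(\cdot,k+\cdot,\cdot)$ of their equation. Assumption \ref{nonexp} is unaffected. Up to a shift of the counter, their two-dimensional model started at $(x,0)$ is \eqref{newmodel} started at $(x,k)$. Hence $W(x,k,t)=V(x,k,t)$, which gives (ii) and uniqueness.
\end{proof}

\begin{rem}
If all sojourn times equal one constant $d$, then $t-\sigma_n=t-nd$ and the policy in (iii) is Markov. By Theorem \ref{equiv}(ii), assertion (c) is therefore true as printed in discrete time.
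\end{rem}

\subsection{Value iteration}

The next estimate uses an exponential weight in time, a device due to Bielecki \cite{B56}. Condition \eqref{unif} follows from the condition \cite[(3.4)]{LG25} used for the algorithm of that paper.

\begin{pro}\label{rate}
Let Assumption \ref{nonexp} hold. Suppose that, for some $\delta>0$ and $\epsilon_0\in(0,1]$,
\begin{equation}\label{unif}
Q(E,\delta|x,a)\le1-\epsilon_0\qquad\text{for all }(x,k,r)\in D,\ a\in A(x),
\end{equation}
and put $\rho:=1-\epsilon_0/2$. Let $\pi^{(n)}$ be any policy with $A_j=f_{W_{n-j-1}}(Z_j,j,t-\sigma_j)$ for $j<n$. Then, for $x\notin C$ and $t\in\mathbb{R}_T$,
\[
W_n(x,0,t)\le G(x,t,\pi^{(n)})\le G^*(x,t)\le W_n(x,0,t)+\rho^ne^{t/\delta}.
\]
In particular, $\pi^{(n)}$ is $\epsilon$-optimal for the horizon $t$ once $\rho^ne^{t/\delta}<\epsilon$.
\end{pro}

\begin{proof}
By the identity in \eqref{step}, $W_{n-j}(\xi_{j\wedge N})$, $0\le j\le n$, is a martingale under $\pi^{(n)}$. So $W_n(x,0,t)=E_x^{\pi^{(n)}}W_0(\xi_{n\wedge N})\le G(x,t,\pi^{(n)})$.

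It remains to show that $W^*-W_n\le\rho^ne^{r/\delta}$. The difference vanishes outside $D$, and on $D$ the bound is clear for $n=0$. If it holds for $n$, then on $D$
\[
W^*-W_{n+1}\le\rho^ne^{r/\delta}\max_{a\in A(x)}\int e^{-u/\delta}Q(dy,du|x,a).
\]
By \eqref{unif}, the integral is at most $e^{-1}+(1-e^{-1})(1-\epsilon_0)\le\rho$.
\end{proof}

\section{A flight example in which the clock matters}\label{sec5}

Our example has a random delay followed by a choice between slow safe routes and fast risky ones. This mechanism is familiar from continuous-time MDPs \cite{BHKH05,NSK09}.

\begin{exm}\label{counter}
Fix an integer $m\ge2$. Let $E=\{0,1,b,c\}$, $C=\{c\}$, $B_n=\{b\}$ for all $n$, and $T=m+\frac32$.
\begin{itemize}
\item At state $0$ there is one action. The plane reaches the waypoint $1$ after a time uniformly distributed on $\{1,\ldots,m\}$.
\item At state $1$ the pilot chooses a route $j\in\{1,\ldots,m\}$. It takes time $m+1-j$, and ends at $c$ with probability $1/j$ and at $b$ otherwise.
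\item Each of $b$ and $c$ has one action, and returns to itself after one unit of time.
\end{itemize}
The target is absorbing and all sojourn times are at least $1$. So Assumption \ref{nonexp} holds, as does \eqref{unif} with $\delta=\frac12$ and $\epsilon_0=1$, at every state. All epochs are integers and $T$ is not, so the deadline convention plays no role.
\end{exm}

\begin{pro}
In Example \ref{counter},
\[
\tilde G^*(0,0,T)=\frac1m,\qquad G^*(0,T)=\frac1m\sum_{i=1}^m\frac1i.
\]
Thus assertion {\rm(c)} is false, and $G^*(0,T)/\tilde G^*(0,0,T)\to\infty$ as $m\to\infty$.
\end{pro}

\begin{proof}
If the waypoint is reached at time $i$, then route $j$ meets the deadline exactly when $i\le j$. A policy in $\tilde\Pi_s$ chooses $j$ at the state $(1,1)$ with a probability $p_j$ that does not depend on $i$. It succeeds with probability
\[
\sum_{j=1}^m p_j\cdot\frac jm\cdot\frac1j=\frac1m.
\]
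A policy in $\Pi$ sees $i=s_0$ in the history $h_1$. Its best choice is $j=i$, which succeeds with probability $1/i$. Averaging over $i$ gives $G^*(0,T)$.
\end{proof}

\begin{rem}
For $m=2$ the two values are $\frac12$ and $\frac34$. The gap in \cite{LG25} lies in its Proposition 2.2, whose proof aims to preserve the law of $(Z_n,A_n)$, whereas $G$ also depends on the elapsed time. In the example no Markov policy is optimal, so that proposition and \cite[Theorem 4.1(iii)]{LG25} both fail. Also $\tilde G^*(1,1,T-i)=1/i$, so $\tilde G^*$ violates the optimality equation of \cite[Theorem 4.1(i)]{LG25} at $(0,0,T)$. By Theorem \ref{opt}, that equation and its value iteration do compute the original maximal probability $G^*$, provided that $\tilde G^*$ is replaced by $V$. The optimal policy must in general observe the remaining time.
\end{rem}

\end{document}
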